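# A Short Proof of the Guarantees for Linear Quadratic Regulators Learned from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Persis and Tesi design Linear Quadratic Regulators by inserting noisy input-state data into a semi-definite program. They show that the controller is stabilizing if a noise-dependent matrix obeys a bound, with constant $\eta_1$, at the computed solution. If, in addition, the data have full rank and a second bound, with constant $\eta_2$, holds at a solution of the noise-free program, then the cost is at most $\eta_1\eta_2$ times the optimum. This paper gives a shorter proof of that theorem under the same hypotheses. It uses two elementary facts, a telescoping sum and the feasibility of the controllability Gramian, each applied once to the true system and once to the noisy data. The same facts prove the guarantees for the two robust variants of the method. A scalar example shows that the factor $\eta_1\eta_2$ cannot be lowered under these hypotheses.

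## 1 Introduction

A *direct* data-driven method computes a controller from measurements, with no intermediate identification step. For linear systems with measured state, many such methods represent a feedback gain by a right inverse of the matrix of state samples (De Persis and Tesi, 2020a; van Waarde et al., 2020). With exact data this representation also gives the closed-loop matrix. With noisy data it gives only an approximation, and one must ask which properties of the approximate loop carry over to the true one.

*The Linear Quadratic Regulator problem*

For the Linear Quadratic Regulator (LQR), an answer is given by Theorem 2 of De Persis and Tesi (2020b). We refer to that paper as [DT] and follow the numbering of its May 2020 preprint. The proof there combines five results:

- Lemma 2 bounds an $\mathcal H_2$-norm by means of an augmented system.
- Lemma 3 builds a feasible point from a Gramian.
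- Theorem 1 identifies the solutions of an ideal, noise-free program.
- Lemmas 4 and 5 carry solutions between the ideal and the noisy program, by rescaling them and checking the constraints again.

The closest later treatment we know is that of Dörfler, Tesi and De Persis (2023), who study a program with an added orthogonality constraint. Their analysis keeps the two transfer results, as Lemmas 4.3 and 4.4. It bypasses the study of the ideal program by comparing with one particular point, built from the Gramian of the optimal controller. The rescaling argument also appears in continuous time (Malladi and Monshizadeh, 2026), and bounds of the same form appear for quantized data (Li and Yang, 2026).

*Our contribution*

We give a proof with the following features.

(i) *Two ingredients.* Only counterparts of Lemmas 2 and 3 of [DT] are needed, and each takes a few lines. The two transfer lemmas, the augmented system and the identification of the ideal solutions all drop out.

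(ii) *Same statement.* No hypothesis is added and no constant is lost. As in [DT], the second noise condition may be checked at any optimal solution of the ideal program.

(iii) *One argument for all variants.* The same two lemmas give Theorems 1, 3 and 4 of [DT].

The ingredients are not new. Lemma 1 below is the classical Lyapunov comparison argument. Lemma 2 is the construction of [DT, Lemma 3] with an arbitrary data matrix. Viewing the cost as a function of the right inverse is the standpoint of data-enabled policy optimization (Zhao, Dörfler and You, 2023).

What we add is the way they are combined. We insert into the estimate the cost that the *noisy* data assign to the *ideal* solution. The two halves of the theorem then become the same argument, with the noisy and the clean data exchanged. The original proof is already elementary, so the gain lies in the number of steps.

*Outline of the paper*

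Sections 2 and 3 fix the notation and the problem. Section 4 contains the whole proof of the main theorem. Section 5 treats the robust variants. Section 6 discusses existence of minimizers and tightness, and Section 7 concludes.

## 2 Notation and auxiliary facts

The symbols $\preceq$ and $\succeq$ denote the semi-definite order on symmetric matrices. A square matrix $F$ is *stable* if $F^k\to0$, that is, if its eigenvalues lie in the open unit disc. For stable $F$ the Gramian $\Sigma(F)$ is given by a convergent series, and splitting off the first term yields

$$
\Sigma(F):=\sum_{k\ge0}F^k(F^k)^\top=I+F\,\Sigma(F)F^\top. \tag{1}
$$

## 3 Problem definition and data-driven formulation

### 3.1 The control problem

Consider the system

$$
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad z(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix}, \tag{2}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $(A,B)$ controllable. As in [DT], the weights on state and input are identities. A gain $K$ is *stabilizing* if $A+BK$ is stable. The closed-loop map $\mathscr T(K):d\mapsto z$ then has squared $\mathcal H_2$-norm, or impulse-response energy,

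$$
\|\mathscr T(K)\|_2^2=\operatorname{tr}\Sigma(A+BK)+\operatorname{tr}\big(K\,\Sigma(A+BK)K^\top\big). \tag{3}
$$

We write $K_{opt}$ for the stabilizing gain that minimizes (3).

### 3.2 A family of programs

An experiment of length $T$ produces matrices $U_0$, $X_0$, $D_0$, whose columns are $u(k)$, $x(k)$, $d(k)$ for $k=0,\dots,T-1$. It also produces $X_1$, whose columns are $x(1),\dots,x(T)$. The disturbance $D_0$ is arbitrary and unknown. Define the clean data matrix

$$
X_*:=X_1-D_0=AX_0+BU_0. \tag{4}
$$

Some statements require

$$
\operatorname{rank}W_0=n+m,\qquad W_0:=\begin{bmatrix}U_0\\X_0\end{bmatrix}. \tag{5}
$$

For $Y\in\mathbb R^{n\times T}$, let $\mathcal P(Y)$ be the problem of minimizing $\gamma$ over $(\gamma,Q,P,L)$ subject to

$$
\begin{aligned}
&YMY^\top-P+I\preceq0, &&\text{(6a)}\\
&P\succeq I, &&\text{(6b)}\\
&L\succeq U_0MU_0^\top, &&\text{(6c)}\\
&X_0Q=P, &&\text{(6d)}\\
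&\operatorname{tr}P+\operatorname{tr}L\le\gamma, &&\text{(6e)}
\end{aligned}
$$

where $M:=QP^{-1}Q^\top$. The *noisy program* of [DT] is $\mathcal P(X_1)$, and the *ideal program* is $\mathcal P(X_*)$. To each tuple we attach $G:=QP^{-1}$ and the gain $K:=U_0G$. Thus $X_0G=I$ and $M=GPG^\top$.

Whenever $X_0G=I$ and $YG$ is stable, define the cost that $Y$ assigns to $G$ by

$$
J_Y(G):=\operatorname{tr}\Sigma(YG)+\operatorname{tr}\big(U_0G\,\Sigma(YG)\,G^\top U_0^\top\big). \tag{7}
$$

For $X_0G=I$ and $K=U_0G$, relation (4) gives the first identity below. The second follows from (3) when $K$ is stabilizing:

$$
X_*G=A+BK,\qquad J_{X_*}(G)=\|\mathscr T(K)\|_2^2. \tag{8}
$$

## 4 Guarantees with noisy data

The effect of the noise on a tuple is measured in [DT] by

$$
\Psi:=D_0MD_0^\top-X_1MD_0^\top-D_0MX_1^\top=X_*MX_*^\top-X_1MX_1^\top. \tag{9}
$$

Quantities attached to a solution of the noisy program carry a bar. Those attached to a solution of the ideal program carry the subscript $o$. Given constants $\eta_1,\eta_2\ge1$, the two noise conditions are

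$$
\overline\Psi\preceq(1-\eta_1^{-1})I, \tag{10}
$$

$$
-\Psi_o\preceq(1-\eta_2^{-1})I. \tag{11}
$$

The goal is the chain

$$
\|\mathscr T(\overline K)\|_2^2\;\le\;\eta_1\overline\gamma\;\le\;\eta_1J_{X_1}(G_o)\;\le\;\eta_1\eta_2\gamma_o\;\le\;\eta_1\eta_2\|\mathscr T(K_{opt})\|_2^2. \tag{12}
$$

Lemma 1 supplies the first and third inequalities, and Lemma 2 the second and fourth.

### 4.1 Stability and performance analysis

**Lemma 1.** *Let $(Q,P,L)$ satisfy (6b)–(6d). Suppose that, for some $Y\in\mathbb R^{n\times T}$ and $\eta>0$,*

$$
YMY^\top-P+\eta^{-1}I\preceq0. \tag{13}
$$

*Then $YG$ is stable, $\Sigma(YG)\preceq\eta P$, and $J_Y(G)\le\eta(\operatorname{tr}P+\operatorname{tr}L)$.*

*Proof.* With $F:=YG$, inequality (13) reads $I\preceq\eta(P-FPF^\top)$. Multiply by $F^k$ on the left and $(F^k)^\top$ on the right, and sum over $k<N$:

$$
\sum_{k<N}F^k(F^k)^\top\preceq\eta\big(P-F^NP(F^N)^\top\big)\preceq\eta P .
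$$

Taking traces shows that $F^k\to0$. Letting $N\to\infty$ gives $\Sigma(F)\preceq\eta P$. Substitute this in (7) and use (6c). ∎

**Lemma 2.** *If $X_0G=I$ and $YG$ is stable, then*

$$
P:=\Sigma(YG),\qquad Q:=GP,\qquad L:=U_0GPG^\top U_0^\top,\qquad \gamma:=J_Y(G)
$$

*define a feasible point of $\mathcal P(Y)$.*

*Proof.* By (1), constraint (6b) holds and (6a) is an equality. Constraints (6c)–(6e) are equalities by construction. ∎

**Theorem 1** ([DT, Theorem 2]). *Let $U_0,X_0,X_1$ come from an experiment on (2) with arbitrary $D_0$, and let $\eta_1,\eta_2\ge1$.*

*(i) If an optimal solution $(\overline\gamma,\overline Q,\overline P,\overline L)$ of $\mathcal P(X_1)$ satisfies (10), then $\overline K=U_0\overline Q\,\overline P^{-1}$ is stabilizing and*

$$
\|\mathscr T(\overline K)\|_2^2\le\eta_1(\operatorname{tr}\overline P+\operatorname{tr}\overline L).
$$

*(ii) Suppose that (5) holds and that some optimal solution $(\gamma_o,Q_o,P_o,L_o)$ of $\mathcal P(X_*)$ satisfies (11). Then $\mathcal P(X_1)$ is feasible. Each of its optimal solutions that satisfies (10) obeys $\|\mathscr T(\overline K)\|_2^2\le\eta_1\eta_2\|\mathscr T(K_{opt})\|_2^2$, that is,*

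$$
\frac{\|\mathscr T(\overline K)\|_2^2-\|\mathscr T(K_{opt})\|_2^2}{\|\mathscr T(K_{opt})\|_2^2}\le\eta_1\eta_2-1 .
$$

*Proof.* (i) Add (10) to constraint (6a) of $\mathcal P(X_1)$. By (9), the sum is (13) with $(Y,\eta)=(X_*,\eta_1)$. Lemma 1 and (8) give the claim, and with (6e) the first inequality of (12).

(ii) Add (11) to constraint (6a) of $\mathcal P(X_*)$. By (9), the sum is (13) with $(Y,\eta)=(X_1,\eta_2)$. By Lemma 1 and (6e), $X_1G_o$ is stable and $J_{X_1}(G_o)\le\eta_2\gamma_o$. By Lemma 2, $\mathcal P(X_1)$ is feasible and $\overline\gamma\le J_{X_1}(G_o)$.

Finally, (5) provides $G$ with $U_0G=K_{opt}$ and $X_0G=I$. Lemma 2 with $Y=X_*$, together with (8), gives $\gamma_o\le\|\mathscr T(K_{opt})\|_2^2$. This completes (12). ∎

### 4.2 Discussion

The proof shows that (10) and (11) are one condition read in opposite directions. Each says that, after $X_1$ and $X_*$ are exchanged, constraint (6a) survives with $\eta^{-1}I$ in place of $I$. The two lemmas do not depend on whether $Y$ comes from a linear system, so they serve both directions.

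The argument also uses less than is assumed. Part (i) holds for any feasible point. In part (ii), the rank condition serves only to solve $U_0G=K_{opt}$, $X_0G=I$, and the only property of $K_{opt}$ used is that it is stabilizing. For weights $W_x,W_u\succeq0$, insert them in the two traces of (3), (6e) and (7), and in the resulting bounds. The proofs are unchanged.

**Remark 1** (The ideal program). Theorem 1 of [DT] was not needed, but it follows at once. By Lemma 1 with $\eta=1$, every feasible point of $\mathcal P(X_*)$ has a stabilizing gain $K$, and

$$
\|\mathscr T(K_{opt})\|_2^2\le\|\mathscr T(K)\|_2^2\le\operatorname{tr}P+\operatorname{tr}L\le\gamma .
$$

Under (5), the last step of the proof above exhibits a feasible point with $\gamma=\|\mathscr T(K_{opt})\|_2^2$. Hence optimal solutions exist, and equality holds throughout at each of them. Their gain equals $K_{opt}$, because the minimizer of (3) is unique (Chen and Francis, 1995, Section 6.4). ∎

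## 5 Noise-robust variants

### 5.1 Soft constraints

For $\alpha>0$, let $\mathcal P_\alpha$ be the problem of minimizing $\gamma$ over $(\gamma,Q,P,L,V)$ subject to (6a)–(6d) with $Y=X_1$ and

$$
V\succeq M,\qquad \operatorname{tr}P+\operatorname{tr}L+\alpha\operatorname{tr}V\le\gamma .
$$

The case $\alpha=1$ of the next result is [DT, Theorem 3].

**Theorem 2.** *Theorem 1 holds with $\mathcal P_\alpha$ in place of $\mathcal P(X_1)$, with the bound in (ii) replaced by*

$$
\|\mathscr T(\overline K)\|_2^2\le\eta_1\eta_2\big(\|\mathscr T(K_{opt})\|_2^2+\alpha\operatorname{tr}M_o\big).
$$

*Proof.* The bound in Theorem 1(i) used only (6a)–(6d), so it holds here too.

For (ii), take the point that Lemma 2 builds from $G_o$ and $Y=X_1$. Complete it with $V:=G_o\Sigma(X_1G_o)G_o^\top$, and increase $\gamma$ by $\alpha\operatorname{tr}V$. The result is feasible for $\mathcal P_\alpha$. Lemma 1 gave $\Sigma(X_1G_o)\preceq\eta_2P_o$, so $V\preceq\eta_2M_o$. Since $\overline V\succeq0$,

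$$
\operatorname{tr}\overline P+\operatorname{tr}\overline L\le\overline\gamma\le J_{X_1}(G_o)+\alpha\operatorname{tr}V\le\eta_2(\gamma_o+\alpha\operatorname{tr}M_o).
$$

Combine this with (i) and $\gamma_o\le\|\mathscr T(K_{opt})\|_2^2$. ∎

### 5.2 The variant based on the $S$-procedure

Fix $R\in\mathbb R^{n\times T}$, $\mu>0$ and $\eta_1\ge1$. The second variant in [DT] minimizes $\operatorname{tr}P+\operatorname{tr}L+\operatorname{tr}V$ subject to (6b)–(6d) and

$$
\begin{bmatrix}X_1MX_1^\top-P+\mu^2RVR^\top+\eta_1^{-1}I&-X_1M\\-MX_1^\top&M-V\end{bmatrix}\preceq0. \tag{14}
$$

**Theorem 3** ([DT, Theorem 4]). *If $(Q,P,L,V)$ satisfies (6b)–(6d), (14) and $D_0VD_0^\top\preceq\mu^2RVR^\top$, then $K$ is stabilizing and $\|\mathscr T(K)\|_2^2\le\eta_1(\operatorname{tr}P+\operatorname{tr}L)$.*

*Proof.* As in [DT], multiply (14) by $[\,I\;\;D_0\,]$ on the left and by its transpose on the right. This gives

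$$
X_*MX_*^\top-P+\eta_1^{-1}I\preceq D_0VD_0^\top-\mu^2RVR^\top\preceq0 .
$$

Apply Lemma 1 and (8). ∎

## 6 Existence of minimizers and tightness

The results of this section are not used in the proofs above.

### 6.1 Existence of minimizers

Whenever $\mathcal P(Y)$ is feasible, its minimum is attained. Indeed, $Q$ enters (6) only through $(X_0Q,U_0Q,YQ)$, and this triple ranges over a linear subspace. Consider the feasible points with $\gamma\le c$. They satisfy $I\preceq P\preceq cI$ and $0\preceq L\preceq cI$, so $QQ^\top\preceq cM$. Hence

$$
U_0QQ^\top U_0^\top\preceq cL,\qquad YQQ^\top Y^\top\preceq cP .
$$

The tuples $(\gamma,P,L,U_0Q,YQ)$ therefore form a compact set, on which $\gamma$ has a minimum. For $\mathcal P_\alpha$ the same conclusion follows from $QQ^\top\preceq cV\preceq(c^2/\alpha)I$.

### 6.2 Tightness of the relative error

**Proposition 1.** *For all $\eta_1,\eta_2\ge1$ and $\varepsilon>0$, there are a scalar system and an experiment of length two that satisfy (5), (10) and (11), and for which*

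$$
\|\mathscr T(\overline K)\|_2^2\ge(\eta_1\eta_2-\varepsilon)\,\|\mathscr T(K_{opt})\|_2^2 .
$$

*Proof.* Choose $h,a\ge0$ with $h^2=1-\eta_2^{-1}$ and $a^2=1-(\eta_1\eta_2)^{-1}$. Take $A=a$, $B=b>0$ and

$$
U_0=[\,0\;\;1\,],\qquad X_0=[\,1\;\;h\,],\qquad X_1=[\,h\;\;h^2\,],
$$

with $D_0$ defined by (4). Condition (5) holds. Every $G$ with $X_0G=1$ has $X_1G=h$, so $\Psi=P\big((a+bK)^2-h^2\big)$.

In the noisy program, (6a) reads $P\ge\eta_2$. The optimum is therefore $\overline P=\eta_2$ and $\overline K=0$. This gives $\overline\Psi=\eta_2(a^2-h^2)=1-\eta_1^{-1}$, so (10) holds.

At an optimum of the ideal program, put $f:=a+bK_o$. Constraint (6a) gives $|f|<1$ and $P_o\ge(1-f^2)^{-1}$. Equality holds, since otherwise Lemma 2 would give a smaller $\gamma$. Hence

$$
-\Psi_o=\frac{h^2-f^2}{1-f^2}\le h^2=1-\eta_2^{-1},
$$

so (11) holds.

Finally, $\|\mathscr T(\overline K)\|_2^2=(1-a^2)^{-1}=\eta_1\eta_2$. The gain $-a/b$ shows that $\|\mathscr T(K_{opt})\|_2^2\le1+a^2/b^2$. It suffices to take $b$ large. ∎

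The disturbance in this example grows with $b$. The proposition concerns only the dependence of the bound on $\eta_1$ and $\eta_2$, and says nothing about rates for small noise.

## 7 Concluding remarks

The guarantees of De Persis and Tesi follow from two facts about a stable matrix. Its Gramian satisfies the Lyapunov inequality, and it is bounded by every other solution of that inequality. Applying both facts to the clean and to the noisy closed loop gives the four inequalities in (12).

A shorter proof does not make the hypotheses easier to meet. For Gaussian noise and inputs and long enough experiments, Zeng, Bako and Ozay (2025) show that the noisy program almost surely returns $\overline K=0$ with $\overline\Psi=AA^\top$. Condition (10) then fails for every unstable plant. Finding programs for which it holds is a question of design, to which Lemmas 1 and 2 may also be applied.

## References

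Chen, T. and Francis, B. (1995). *Optimal Sampled-Data Control Systems*. Springer.

De Persis, C. and Tesi, P. (2020a). Formulas for data-driven control: stabilization, optimality, and robustness. *IEEE Transactions on Automatic Control*, 65(3), 909–924.

[DT] De Persis, C. and Tesi, P. (2020b). Low-complexity learning of Linear Quadratic Regulators from noisy data. arXiv:2005.01082.

Dörfler, F., Tesi, P. and De Persis, C. (2023). On the certainty-equivalence approach to direct data-driven LQR design. *IEEE Transactions on Automatic Control*, 68(12), 7989–7996. Lemma numbers refer to arXiv:2109.06643.

Li, Z. and Yang, G. (2026). Data-driven control of linear systems using quantized data. arXiv:2610.05724.

Malladi, S. and Monshizadeh, N. (2026). Distributed stability certification and control from local data. arXiv:2603.10812.

van Waarde, H. J., Eising, J., Trentelman, H. L. and Camlibel, M. K. (2020). Data informativity: a new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control*, 65(11), 4753–4768.

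Zeng, X., Bako, L. and Ozay, N. (2025). Noise sensitivity of the semidefinite programs for direct data-driven LQR. arXiv:2412.19705.

Zhao, F., Dörfler, F. and You, K. (2023). Data-enabled policy optimization for the linear quadratic regulator. *Proceedings of the 62nd IEEE Conference on Decision and Control*.
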